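# A Cube-Root Law for the Space Needed to Estimate Total Completion Time under Varying Processing Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream of jobs is to be scheduled on $m$ parallel machines whose capacities vary over time within $[\alpha_0,1]$. Fu, Huo and Zhao estimate the minimum total completion time from a sketch whose size is about linear in $1/\alpha_0$. We ask how much memory low capacity really costs. For all $m\ge2$ and fixed $\epsilon$, the deterministic space complexity of a $(1+\epsilon)$-estimate is
$$\min\{1/\alpha_0,\ (m^2/\alpha_0)^{1/3}\},$$
up to polylogarithmic factors and a factor $2^{O(\sqrt{\log(1/\alpha_0)})}$. The upper bound uses one pass, with unrestricted computing time after the pass. The lower bound holds for every constant ratio and every constant number of passes. For fixed $m$, it also holds for randomized algorithms.

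## 1. Introduction

Scheduling on a resource whose availability changes over time goes back to Baker and Nuttle [1] in 1980. In 2016, Hall, Leung and Li [7] used such a model for teams that must give part of their capacity to routine work. In 2022, Fu, Huo and Zhao [4] considered parallel machines of this kind when the jobs are too many to store.

Their algorithm rounds processing times to relative precision about $\epsilon\alpha_0$, where $\alpha_0$ is the lowest capacity. The precision looks unavoidable: any work added by rounding may fall into a slow period, where it is magnified by $1/\alpha_0$. In this paper we ask whether the memory must really grow at this rate. The answer depends on the number of machines. Their sketch has essentially the best dependence on $\alpha_0$ among deterministic sketches when $m\ge1/\alpha_0$. For a fixed number of machines, which is the case they study, the cube root suffices.

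### 1.1. Problem Definition

The input is a multiset $J$ of $n$ jobs with positive integer processing times at most $p_{max}$. We identify a job with its processing time. Each of the machines $M_1,\dots,M_m$ has its own piecewise constant capacity, with values in $[\alpha_0,1]$. Put $K=1/\alpha_0$, and let $F_i(x)$ be the time at which $M_i$ completes $x$ units of work. Then $F_i(0)=0$ and
$$y\le F_i(x+y)-F_i(x)\le Ky\qquad(x,y\ge0).\tag{1}$$

Jobs are not preempted, and $\mathrm{OPT}(J)$ is the minimum of $\sum C_j$. For a given assignment, shortest processing time (SPT) order is optimal on each machine, because it minimizes every prefix sum. Since $m$ need not be constant, we denote the problem by $P,\alpha_{i,k}\ge\alpha_0\mid stream\mid\sum C_j$.

A *$\rho$-estimate* is a number in $[\mathrm{OPT},\rho\,\mathrm{OPT}]$. An algorithm is given $m$, $\alpha_0$, $\epsilon\in(0,1]$ and an upper bound $n'\ge n$. It may evaluate the functions $F_i$ at any time, and their description does not count towards its space. Space is measured in bits. Logarithms have base 2, and $\tilde O$ hides powers of $\log(2mn'p_{max}K/\epsilon)$.

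### 1.2. Literature Review

The closest work is [4], whose one-pass sketch has size $\tilde O(K/\epsilon)$. For constant $m$, that paper evaluates the sketch in polynomial time and produces a schedule in a second pass. We know of no smaller sketch for this problem and no earlier lower bound in terms of $\alpha_0$.

For makespan, the same authors [5] obtain space $\tilde O(mK/\epsilon)$ when all capacities are at least $\alpha_0$. On identical machines, Cormode and Veselý [3] note that rounding gives space $\tilde O(1/\epsilon)$. In the offline setting, Megow and Verschae [10] give an approximation scheme for weighted completion time on one machine of varying speed.

We borrow several standard tools. Buffers with doubling weights come from quantile summaries [9, 11]. The analysis uses recursive removal of sparse cuts, as in [8], Gale's flow theorem [6], and the rounding argument of Beck and Fiala [2]. The lower bounds use a fooling set and the hardness of set disjointness [12].

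### 1.3. New Contribution

We prove the following.

1. For $m\le K$, one deterministic pass and space $2^{O(\sqrt{\log K})}\,\tilde O((m^2K)^{1/3}/\epsilon)$ suffice for a $(1+\epsilon)$-estimate. For $m=1$, space $\tilde O(1/\epsilon)$ suffices (Theorem 9).
2. For $m\ge2$, a deterministic $\rho$-estimate in $O(1)$ passes needs space $\Omega(\min\{K/\rho,(m^2K/\rho)^{1/3}\})$. A randomized one needs $\Omega((K/\rho)^{1/3})$ (Theorem 11).
3. For fixed $m\ge2$, a $(1+\epsilon)$-estimate of the makespan takes space $(K/\epsilon)^{1/2+o(1)}$, up to polylogarithmic factors, and this is tight (Theorem 12).

These results concern memory. Unlike the algorithm of [4], ours returns only a value, and evaluating our sketch within the stated space takes exponential time.

Our sketch averages carefully chosen pairs of nearby jobs. In a fixed schedule the resulting errors can pile up on one machine. The main step is to show that exchanges of jobs cancel almost all of them. Among $s$ jobs of size about 1, the total remaining error is roughly $m/s$. This error costs about $Km/s$, while the jobs themselves cost about $s^2/m$. The two costs balance at $s^3=m^2K$.

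## 2. A Streaming Algorithm for $P,\alpha_{i,k}\ge\alpha_0\mid stream\mid\sum C_j$

The algorithm has two stages.

- **Stage 1:** Compress the stream into an instance $J'$ with few distinct processing times.
- **Stage 2:** Estimate $\mathrm{OPT}(J)$ by solving $J'$.

### 2.1. Stage 1: Sketch Generation by Averaging

The sketch is designed to preserve the following information.

**Definition 1.** In a coloring of a multiset of numbers, the *load* of a color is the sum of its elements. Colorings of two multisets are *$\eta$-close* if every color occurs equally often in both, and the absolute differences of the loads sum to at most $\eta$.

We first compress a single buffer of $s$ numbers, where $s$ is a power of two. Put
$$\Lambda=\log s,\qquad L=2^{\lceil\sqrt{2\Lambda+1}\,\rceil}.$$
We assume $s\ge s_0$, where the absolute constant $s_0$ ensures that $\Lambda\ge1000$ and $\Lambda^4\le L\le s^{1/10}$. Let $R$ be the largest power of two with $2RL\le s/(8\Lambda)$, and put $\lambda=4\Lambda/R$. Since $R>s/(32\Lambda L)$, we have
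$$4/s\le\lambda\le L^2/s,\qquad R\lambda\ge1.$$

**Algorithm Compact**

**Input:** A multiset $X$ of $s$ numbers in an interval of length $w$, rescaled to $[0,1]$.

1. Sort $X$ and divide it into $s/2$ consecutive pairs. The *gap* of a pair is the difference of its elements.
2. Classify the pairs of gap at most $4/s$ by the interval containing the gap. The intervals are $[0,s^{-2}]$ and $(\omega/2,\omega]$, for powers of two $\omega\in[2s^{-2},4/s]$. Take $2RL$ pairs from the largest class.
3. If this class is $[0,s^{-2}]$, select all the pairs taken.
4. Otherwise, write the pairs taken in increasing order, row by row, into a table with rows $0,\dots,2R-1$ and columns $0,\dots,L-1$. Let $z_{a,b}$ be the smaller element of pair $(a,b)$. For $a<R$, select pair $(a,0)$ if
$$z_{a+2^j,\,2j+2}-z_{a,0}\le2^j\lambda\quad\text{for all }0\le j\le\log R.\tag{2}$$
5. Replace each selected pair by two copies of its mean, and undo the rescaling. Call the result $X'$.

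Step 2 is possible because at least $s/4$ pairs have gap at most $4/s$, and there are $\Lambda+3\le2\Lambda$ classes.

In the case of Step 4, call $\{z_{a,2j+1},\,z_{a+2^j,2j+2}\}$ the *$j$-th dial* of the selected pair $(a,0)$. The algorithm leaves dials unchanged. The analysis will use them to adjust loads at scale $2^j\lambda$.

**Lemma 2.** *At least $s/L^2$ pairs are selected. In the case of Step 4, the following also hold in the rescaled units.*

1. *All selected pairs and all their dials are disjoint.*
2. *The $j$-th dial of pair $(a,0)$ lies in $[z_{a,0},z_{a,0}+2^j\lambda]$, and its elements differ by at least $2^j\omega$.*
3. *Elements of different selected pairs, averaged or not, differ by at least $L\omega/4$.*

*Proof.* The count is clear in Step 3. In Step 4, fix $j$. The intervals $[z_{a,0},z_{a+2^j,2j+2}]$ cover each point at most $2^j+1$ times, so their total length is at most $2^{j+1}$. Hence at most $2/\lambda=R/(2\Lambda)$ rows violate (2) for this $j$. There are fewer than $\Lambda$ values of $j$, so at least $R/2\ge s/L^2$ pairs are selected.

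The column of a dial element is nonzero, and it determines both $j$ and which end of the dial the element is. Its row then determines $a$. This proves the first claim. The other two follow from (2) and the fact that consecutive values $z_{a,b}$ differ by more than $\omega/2$. ∎

Before analyzing the error, we need two auxiliary facts. Call $x^-<x<x^+$ a *balanced triple* if
$$x^+-x^-\le L\min\{x-x^-,\,x^+-x\}.$$

**Lemma 3.** *Any set of more than $L$ points of $[0,1]$ with mutual distances at least $s^{-2}$ contains a balanced triple.*

*Proof.* Suppose there is none. In any subset of diameter $d$, every point is within $d/L$ of the minimum or the maximum. So the subset splits into two parts of diameter at most $d/L$. After $\log L$ levels of splitting there are at most $L$ parts, each of diameter at most $L^{-\log L}<s^{-2}$. Each part has at most one point, a contradiction. ∎

A *switch* consists of two elements $u<v$ shared by two different colors. At *setting* $\theta\in[u,v]$, it gives load $\theta$ to one color and $u+v-\theta$ to the other. Its *length* is $v-u$, and its *slack* is $\min\{\theta-u,v-\theta\}$. It is *settled* if $\theta\in\{u,v\}$, in which case each color simply gets one element. A switch *crosses* a set of colors if exactly one of its two colors is in the set.

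**Lemma 4.** *Consider disjoint switches whose colors lie in a set $V$.*

1. *Let $(d_c)_{c\in V}$ sum to zero. Suppose that for every $S\subset V$ with $|S|\le|V|/2$, the switches crossing $S$ have total slack at least $|\sum_{c\in S}d_c|$. Then the switches can be reset so that the load of each color $c$ changes by $d_c$.*
2. *If all lengths are at most $\ell$, the switches can be settled while changing each load by at most $2\ell$.*

*Proof.* The first claim is the cut condition for a feasible flow [6], with switches as undirected edges and slacks as capacities.

For the second, we follow [2]. Call a color busy if it belongs to at least three unsettled switches. While unsettled switches remain, they outnumber the busy colors. Hence some nonzero change of their settings preserves all busy loads. Move in that direction until another switch is settled, and repeat. A load changes only once its color has at most two unsettled switches, so it changes by at most $2\ell$. ∎

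The next lemma is the core of the paper.

**Lemma 5.** *For every coloring of either $X$ or $X'$ that uses $q$ colors, the other multiset has an $(L^7qw/s)$-close coloring.*

*Proof.* Rescale so that $w=1$. In the case of Step 3, keep all colors; the total error is at most $1/s$. Assume now that Step 4 applies.

To *convert* a selected pair is to give its two elements their values in the other multiset. This preserves their sum and changes the loads by at most $\omega$ in total. We convert the pairs in rounds, permuting colors as we go.

Suppose $u>2qL$ selected pairs are unconverted. Choose one element from each. By Lemmas 2 and 3, we can extract disjoint monochromatic balanced triples from these elements until each color has at most $L$ left. This gives at least $(u-qL)/3\ge u/6$ triples. The round will convert the *middle pair* of each triple $x^-<x<x^+$, meaning the pair that contains $x$.

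The *scale* of a triple is the power of two $g$ with
$$g\le\min\{x-x^-,x^+-x\}<2g.$$
We have $g\ge L\omega/8\ge s^{-2}$, so there are at most $2\Lambda$ scales. Call $j\ge0$ *usable* if $2^j\lambda\le g/2$. Since $R\lambda\ge1$, a dial exists for every usable $j$.

The *inner elements* of the triple are those of its middle pair and of that pair's usable dials. There are at most $2\Lambda$ of them. They lie within $g/2$ of $x$, and hence in $[x^-+g/2,\,x^+-g/2]$, both before and after conversion. Together with $x^-$ and $x^+$, they form a *gadget* of diameter at most $2Lg$. Different gadgets are disjoint.

**Claim.** *The middle pairs of one scale $g$ can be converted, permuting colors only inside their gadgets, so that the loads change by at most $2L^4\Lambda q\lambda$ in total.*

We prove the claim in four steps.

*(a) Removing sparse cuts.* Put $t=L^4\lambda/\omega\ge L^4$, and start with all colors in one part. Suppose a part $V$ has a subset $S$ with $0<|S|\le|V|/2$ such that fewer than $t|S|$ remaining gadgets have colors in both $S$ and $V\setminus S$. Then discard these gadgets and split $V$ into $S$ and $V\setminus S$. Repeat as long as possible.

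Each color is on the smaller side at most $\log q\le\Lambda$ times, so at most $tq\Lambda$ gadgets are discarded. Convert their middle pairs without recoloring. This costs at most $tq\Lambda\omega=L^4\Lambda q\lambda$.

Each remaining gadget has all its colors in one part, so we treat each final part $V$ separately. From now on $S\subset V$ satisfies $0<|S|\le|V|/2$. Let $\partial S$ be the number of remaining gadgets with colors in both $S$ and $V\setminus S$. Thus $\partial S\ge t|S|$.

*(b) Installing switches.* Convert the middle pairs of the remaining gadgets. In a monochromatic gadget this changes no load. In every other gadget, let $c$ be the color of $x^\pm$, and choose a partner $c'$ uniformly among the gadget's other colors. Also choose a role. Each usable $j$ is chosen as a *fine* role with probability $L^{-2}$, and otherwise the role is *coarse*. All choices are independent.

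- For the coarse role, take an inner element $y$ of color $c'$ and give it to $c$. Make $\{x^-,x^+\}$ a switch between $c$ and $c'$, set so that $c'$ receives load $y$. No load changes. The slack is at least $g/2$, and the length is at most $2Lg$.
- For role $j$, make at most two exchanges of colors inside the gadget so that dial $j$ has colors $c$ and $c'$. Make this dial a switch, set at its midpoint. The total load of any set of colors changes by at most $5Lg$. The slack is at least $2^{j-1}\omega$, and the length is at most $2^j\lambda$.

In both cases every color has its original number of elements once the switch is settled.

For a gadget counted by $\partial S$, the colors $c$ and $c'$ are separated by $S$ with probability at least $1/(2\Lambda)$. By Chernoff bounds, each of the following statements fails with probability at most $\exp(-\partial S/(16\Lambda L^2))$:

- at least $\partial S/(8\Lambda)$ coarse switches cross $S$;
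- for a given usable $j$, at least $\partial S/(4\Lambda L^2)$ switches of role $j$ cross $S$;
- at most $2\Lambda\,\partial S/L^2$ of the gadgets counted by $\partial S$ have a fine role.

There are at most $s^k$ sets $S$ of size $k$, and
$$(\Lambda+2)\sum_{k\ge1}s^k e^{-L^2k/(16\Lambda)}<1.$$
So we can fix choices for which all the statements hold for all $S$.

*(c) Coarse correction.* Every gadget has kept its total. Therefore the load of $S$ has changed by at most
$$\partial S\Big(\omega+\frac{2\Lambda}{L^2}\cdot5Lg\Big)\le\partial S\cdot\frac{(8+10\Lambda)g}{L}\le\frac{\partial S}{8\Lambda}\cdot\frac g2.$$
By Lemma 4(1), the coarse switches can be reset to cancel all the changes of step (b). Then settle them by Lemma 4(2). Each color is left with an error of at most $4Lg$. If no $j$ is usable, then $g<2\lambda$, so this error is at most $8L\lambda$ and we stop.

*(d) Fine correction.* Otherwise, treat the usable $j$ in decreasing order. We maintain that, before $j$ is treated, each color has error at most $16L\,2^j\lambda$. This holds for the largest usable $j$, because $g<2^{j+2}\lambda$.

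The errors sum to zero over $V$. The switches of role $j$ that cross $S$ have total slack at least
$$\frac{t|S|}{4\Lambda L^2}\cdot2^{j-1}\omega=\frac{L^2}{8\Lambda}\,2^j\lambda|S|\ge16L\,2^j\lambda|S|.$$
So they can cancel all the errors. Settling them leaves an error of at most $2^{j+1}\lambda$ per color, which maintains the invariant. After $j=0$, every switch is settled and each error is at most $2\lambda$.

The total change is at most $L^4\Lambda q\lambda+8Lq\lambda$, which proves the claim.

After at most $6\Lambda$ rounds, at most $2qL$ pairs are unconverted. Convert them without recoloring. The overall error is at most
$$6\Lambda\cdot2\Lambda\cdot2L^4\Lambda q\lambda+2qL\omega\le L^5q\lambda\le L^7q/s.\qquad∎$$

We now apply Compact to the stream. Let $r$ be a positive integer. Cut each interval $[2^k,2^{k+1})$, $k\ge0$, into $r$ equal half-open intervals, called *groups*. A group $G$ with left endpoint $P_G$ has width at most $P_G/r$. Each group has buffers indexed by pairs $(h,y)$ of nonnegative integers. An entry of buffer $(h,y)$ stands for $2^h$ equal jobs.

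**Algorithm for constructing the sketch $J'$**

1. Keep the $rs$ largest jobs seen so far in a heap. Put every job that leaves the heap, or fails to enter it, into buffer $(0,0)$ of its group.
2. After each job, while some buffer of that group has at least $s$ entries:
   - take the lexicographically last such buffer $(h,y)$, remove $s$ entries, and run Compact on them;
   - put the mean of each selected pair, once, into buffer $(h+1,0)$;
   - put each unselected entry into buffer $(h,y+1)$.
3. At the end, let $J'$ consist of the jobs in the heap and the jobs represented in the buffers.

Call the jobs in the final heap *large*, and all other jobs of $J$ or $J'$ *small*. The large jobs are the largest jobs of both instances. Both instances have the same number $n_G$ of small jobs in group $G$. Put
$$H=1+\lceil\log n'\rceil,\qquad\Gamma=L^9H^2.$$

**Lemma 6.** *The sketch takes space $\tilde O(rsL^2)$. Moreover, color the small jobs of group $G$ in either $J$ or $J'$, using at most $m$ colors freely and $f_G$ further colors once each. Then the small jobs of $G$ in the other instance have an $\eta_G$-close coloring, where*
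$$\eta_G=\Gamma\Big(\frac{mn_G}{s}+f_G\Big)\frac{P_G}{rs}.$$

*Proof.* Every buffer that is used has $h<H$. By Lemma 2, at most $n(1-L^{-2})^y$ entries ever enter buffer $(h,y)$, so also $y<L^2H$. Thus each of the $O(r\log2p_{max})$ groups uses at most $L^2H^2$ buffers. A buffer holds fewer than $2s$ entries, and each entry is a multiple of $2^{-H}$. This gives the space bound.

A compaction in buffer $(h,y)$ amounts to $2^h$ compactions of disjoint sets of $s$ jobs. Jobs move only to lexicographically later buffers. So we may replay the compactions buffer by buffer, in at most $L^2H^2$ phases, each of which compacts at most $n_G/s$ disjoint sets.

Within a phase, the numbers of colors occurring in these sets sum to at most $mn_G/s+f_G$. Apply Lemma 5 to each set, going through the phases forwards or backwards as required. Color counts are preserved, so the same bound applies in every phase. Summing the errors gives $\eta_G$. ∎

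### 2.2. Stage 2: Estimation from the Sketch

Assume $m\le K$. Put $r=\lceil30/\epsilon\rceil$, and let $s\ge s_0$ be the least power of two with
$$s^3\ge6\Gamma^2H^3m^2K.\tag{3}$$
In particular, $s\ge m$. Since $L\le s^{1/10}$, minimality gives $\log s=O(\log2KH)$. Hence
$$sL^2=2^{O(\sqrt{\log K})}\,\tilde O\big((m^2K)^{1/3}\big).\tag{4}$$

**Algorithm for computing the estimate**

1. Compute the value of $J'$ on all $m$ machines by the following recursion.
   - On one machine, use SPT order, and sum the completion times, each rounded up to a multiple of $1/r$.
   - On several machines, split the machines into two halves. Try every division of the jobs between the halves, solve both halves recursively, and keep the least total.
2. Return this value multiplied by $1+5/r$.

Step 1 finds $\mathrm{OPT}(J')$ within a factor $1+1/r$. Each level of the recursion stores one multiplicity per sketch entry, so the space is still $\tilde O(rsL^2)$.

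It remains to compare $\mathrm{OPT}(J)$ with $\mathrm{OPT}(J')$. We begin with one machine, and show that counts and loads within groups are all that matter, except for the last $r$ jobs.

Consider two sequences of $\nu\le n$ jobs, indexed from the last job to the first: $b_1\ge\dots\ge b_\nu$ and $b'_1,\dots,b'_\nu$. Suppose the indices are divided into intervals, called *blocks*, such that:

- every index $k\le r$ is a block by itself;
- for each block $\beta$, all $b_k$ and $b'_k$ with $k\in\beta$ lie in one group, whose left endpoint we denote by $P_\beta$.

Define
$$e_\beta=\Big|\sum_{k\in\beta}(b'_k-b_k)\Big|,\qquad E=\sum_\beta e_\beta,\qquad Z=\sum_\beta\frac{e_\beta}{\sqrt{P_\beta}}.$$

**Lemma 7.** *On any machine satisfying (1), the total completion times $\sigma$ and $\sigma'$ of the two sequences satisfy*
$$\sigma'\le(1+4/r)\,\sigma+KrE+KrHZ^2/4.$$

*Proof.* Let $F$ be the machine's function. Put $W_k=\sum_{l\ge k}b_l$ and $W'_k=\sum_{l\ge k}b'_l$. Let $E_k$ be the sum of $e_\beta$ over the blocks meeting $[k,\nu]$. These blocks have $P_\beta\le b_k$, so $E_k\le Z\sqrt{b_k}$.

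For $k\le r$, put $\pi(k)=k$. Then $W'_k\le W_{\pi(k)}+E$.

For $k>r$, put $\pi(k)=k-\lceil2k/r\rceil$. The block of $k$ has fewer than $k$ indices below $k$. At each of them the two sequences differ by at most $b_k/r$. Hence $W'_k\le W_k+E_k+kb_k/r$. Also $W_{\pi(k)}\ge W_k+2kb_k/r$. Using $x-y\le x^2/(4y)$ for $y>0$, we get
$$W'_k-W_{\pi(k)}\le E_k-\frac{kb_k}{r}\le\frac{rE_k^2}{4kb_k}\le\frac{rZ^2}{4k}.$$

By (1) and $\sum_{k\le n}1/k\le H$,
$$\sigma'\le\sum_kF(W_{\pi(k)})+KrE+KrHZ^2/4.$$
For all $k$ we have $\pi(k)\ge(1-3/r)k$. Thus, for every $l$, at most $(1+4/r)l$ indices have $\pi(k)\le l$. Since $F(W_l)$ is nonnegative and nonincreasing in $l$, summation by parts bounds the remaining sum by $(1+4/r)\sigma$. ∎

**Lemma 8.** *Let $(J_1,J_2)$ be $(J,J')$ or $(J',J)$. Then $\mathrm{OPT}(J_2)\le(1+5/r)\,\mathrm{OPT}(J_1)$.*

*Proof.* Take an optimal SPT schedule of $J_1$, breaking ties so that large jobs come last. Write $\sigma^*=\mathrm{OPT}(J_1)$ and $Q=\sqrt{2m\sigma^*}$.

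Let $p_{(j)}$ be the $j$-th largest job of $J_1$. If $j_i$ of the $j$ largest jobs run on $M_i$, then
$$\sigma^*\ge p_{(j)}\sum_i j_i^2/2\ge p_{(j)}j^2/(2m).$$
So $\sqrt{p_{(j)}}\le Q/j$. Small jobs have rank greater than $rs$, and therefore
$$\sum_Gn_G\sqrt{P_G}\le HQ,\qquad\sqrt{P_G}\le\frac{Q}{rs}\quad\text{whenever }n_G>0.\tag{5}$$

Give a small job its own color if it is among the last $r$ jobs of its machine. Otherwise color it by its machine. Then $\sum_Gf_G\le mr$. Within a group, each color occupies consecutive positions on one machine, and we make these positions a block. Fill the block with the jobs of $J_2$ that Lemma 6 assigns to that color. Large jobs stay in place, as singleton blocks with no error. This gives a schedule of $J_2$.

Let $E$ and $Z$ now be summed over all machines. By Lemma 6 and (5),
$$Z\le\sum_G\frac{\eta_G}{\sqrt{P_G}}\le\frac{\Gamma}{rs}\Big(\frac{mHQ}{s}+mr\cdot\frac{Q}{rs}\Big)\le\frac{2\Gamma HmQ}{rs^2},\qquad E\le\frac{ZQ}{rs}.$$
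The additive terms of Lemma 7, summed over the machines, are thus at most
$$KrE+\frac{KrHZ^2}{4}\le\Big(\frac{4K\Gamma Hm^2}{s^3}+\frac{2K\Gamma^2H^3m^3}{s^4}\Big)\frac{\sigma^*}{r}\le\frac{\sigma^*}{r}.$$
The last step uses $m\le s$ and (3). ∎

**Theorem 9.** *For $P,\alpha_{i,k}\ge\alpha_0\mid stream\mid\sum C_j$, a deterministic one-pass algorithm, with unrestricted time after the pass, computes a $(1+\epsilon)$-estimate in space*

1. *$2^{O(\sqrt{\log K})}\,\tilde O\big((m^2K)^{1/3}/\epsilon\big)$ if $m\le K$;*
2. *$\tilde O(K/\epsilon)$ for every $m$;*
3. *$\tilde O(1/\epsilon)$ if $m=1$.*

*Proof.* In the first case, Lemma 8 shows that the output lies between $\mathrm{OPT}(J)$ and $(1+5/r)^3\,\mathrm{OPT}(J)\le(1+\epsilon)\mathrm{OPT}(J)$. The space bound follows from Lemma 6 and (4).

The second case uses the rounding of [4]. Form groups with $\lceil3K/\epsilon\rceil$ in place of $r$, round every job up to the right endpoint of its group, and keep counts. By (1), each completion time grows by a factor of at most $1+\epsilon/3$. Return the value that Step 1 of Stage 2 gives for the rounded instance.

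In the third case, keep the $r$ largest jobs. For each group, keep the count and the sum of the other jobs, and replace these jobs by their mean. Lemma 7 applies in both directions with $E=Z=0$, so Stage 2 again returns a $(1+\epsilon)$-estimate. ∎

## 3. A Space Lower Bound for $P,\alpha_{i,k}\ge\alpha_0\mid stream\mid\sum C_j$

Let $1\le h\le m/2$, and let $N\ge4h$ be a multiple of $h$. Alice and Bob hold sets $A,B\subseteq\{1,\dots,4N\}$ of size $N$. They construct the following instance.

- **Jobs.** Alice creates a job $9N+a$ for each $a\in A$. Bob creates a job $18N-b$ for each $b\in B$. With each such job $p$, its owner also creates a *companion* $54N-p$. There are $4N$ jobs, of total size $108N^2$.
- **Machines.** Each machine has capacity 1 until its *threshold*, and capacity $\alpha_0$ afterwards. There are $h$ *short* machines with threshold $27N$, and $h$ *long* machines with threshold $108N^2/h-27N$. All other thresholds are zero.

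The thresholds sum to the total job size. The machines do not depend on $A$ or $B$, so the algorithm may know them in advance.

**Lemma 10.** *If $|A\cap B|\ge h$, then $\mathrm{OPT}\le432N^3/h$. If $A\cap B=\emptyset$, then $\mathrm{OPT}\ge Kh/2$.*

*Proof.* In the first case, choose $h$ common elements. For each, put its two jobs on a short machine and their companions on a long machine, using each machine once. Give every long machine $2N/h-2$ of the remaining job–companion pairs. All loads equal their thresholds, so each of the $4N$ jobs finishes by time $108N^2/h$.

In the second case, no set of jobs sums to $27N$. Indeed, a companion is too large, and so are any three jobs or any two of Bob's jobs. A single non-companion job is too small, and so are two of Alice's. One job from each player would require $a=b$.

Thus every short machine misses its threshold by at least 1. The deviations of all loads from their thresholds sum to zero, so the positive deviations sum to at least $h/2$. A machine whose load exceeds its threshold by $d$ finishes its last job no earlier than time $Kd$. ∎

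**Theorem 11.** *Let $m\ge2$ and $\rho\ge1$. A deterministic $k$-pass algorithm that computes a $\rho$-estimate needs space*
$$\Omega\Big(\frac1k\min\Big\{\frac K\rho,\ \Big(\frac{m^2K}{\rho}\Big)^{1/3}\Big\}\Big).$$
*A randomized one with success probability $2/3$ needs space $\Omega((K/\rho)^{1/3}/k)$. Both bounds hold on instances with $n,p_{max}=O(K)$.*

*Proof.* Put $\kappa=K/(1000\rho)$. The bounds are trivial if $\kappa<64$. Otherwise, for $1\le h\le\min\{m/2,\kappa/64\}$, let $N$ be the largest multiple of $h$ not exceeding $(\kappa h^2)^{1/3}$. Then $4h\le N\le K$ and $432\rho N^3/h<Kh/2$. So a $\rho$-estimate distinguishes the two cases of Lemma 10. Alice and Bob can compute one by exchanging the algorithm's memory at most $2k$ times.

For the deterministic bound, take $h=\lfloor\min\{m/2,\kappa/64\}\rfloor$. By the Gilbert–Varshamov bound, there is a code in $\{0,1\}^N$ with $2^{\Omega(N)}$ words and distance at least $N/4\ge h$. For a codeword $x$, put
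$$A_x=\{2i-x_i:1\le i\le N\},\qquad B_x=\{2i-1+x_i:1\le i\le N\}.$$
Then $|A_x\cap B_y|$ is the Hamming distance between $x$ and $y$. Suppose that $(A_x,B_x)$ and $(A_y,B_y)$ had the same transcript for some $x\ne y$. Then $(A_x,B_y)$ would have that transcript too, and would be answered wrongly. So there are $2^{\Omega(N)}$ transcripts, and $\Omega(N)$ bits are exchanged.

For the randomized bound, take $h=1$. Deciding with bounded error whether two $N$-element subsets of $\{1,\dots,4N\}$ intersect requires $\Omega(N)$ bits of communication [12]. ∎

## 4. An Application to $P_m,\alpha_{i,k}\ge\alpha_0\mid stream\mid C_{max}$

The same tools determine the exponent for makespan on a fixed number of machines. This includes classical identical machines, where $K=1$.

**Theorem 12.** *Fix $m\ge2$. With unrestricted time after the pass, one deterministic pass and space $2^{O(\sqrt{\log(K/\epsilon)})}\,\tilde O(\sqrt{K/\epsilon})$ suffice for a $(1+\epsilon)$-estimate of the optimal makespan. Every randomized $k$-pass algorithm with success probability $2/3$ needs space $\Omega(\sqrt{K/\epsilon}/k)$.*

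*Proof.* Run Stage 1 with $r=1$ and the least power of two $s\ge s_0$ such that $s^2\ge6K\Gamma m^2/\epsilon$. Take an optimal schedule of either $J$ or $J'$, with makespan $C$, and color jobs by machine. The total work is at most $mC$. By Lemma 6, the other instance has a schedule whose loads differ by at most $\Gamma m^2C/s^2$. By (1), its makespan is at most $(1+\epsilon/6)C$. Evaluate $J'$ within a factor $1+\epsilon/6$ by the recursion of Stage 2, with maxima in place of sums, and multiply the result by $1+\epsilon/6$.

For the lower bound, take the jobs of Section 3, of total size $W=108N^2$, and put $T=2W$. Add jobs $T-27N$ and $T-W+27N$, and $m-2$ jobs of size $T$. Give every machine threshold $T$.

The total size is $mT$, and no two added jobs fit together within $T$. So makespan $T$ is attainable exactly when some of the original jobs sum to $27N$, that is, when $A\cap B\ne\emptyset$. Otherwise the makespan is at least $T+K$. If $K/\epsilon$ exceeds a suitable constant, choose $N=\Theta(\sqrt{K/\epsilon})$ with $\epsilon T<K$ and apply [12]. For smaller $K/\epsilon$ the bound is trivial. ∎

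## 5. Conclusions

For fixed accuracy, we determined the deterministic space needed to estimate total completion time as a function of $m$ and $\alpha_0$, up to polylogarithmic and $\alpha_0^{-o(1)}$ factors. The exponent of $1/\alpha_0$ is $0$ for one machine and $1/3$ for every fixed $m\ge2$. It rises to $1$ as $m$ approaches $1/\alpha_0$.

Several questions remain. We have not determined the optimal dependence on $\epsilon$ for total completion time, nor whether randomization helps when $m$ grows. It would also be useful to evaluate the sketch in polynomial time within the same space, and to recover a schedule in a second pass.

## References

[1] K. R. Baker, H. L. W. Nuttle. Sequencing independent jobs with a single resource. *Naval Research Logistics Quarterly* 27 (1980).

[2] J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics* 3 (1981).

[3] G. Cormode, P. Veselý. Streaming algorithms for bin packing and vector scheduling. arXiv:1905.04897.

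[4] B. Fu, Y. Huo, H. Zhao. Streaming approximation scheme for minimizing total completion time on parallel machines subject to varying processing capacity. arXiv:2204.01976.

[5] B. Fu, Y. Huo, H. Zhao. Streaming algorithms for multitasking scheduling with shared processing. arXiv:2204.01970.

[6] D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics* 7 (1957).

[7] N. G. Hall, J. Y.-T. Leung, C.-L. Li. Multitasking via alternate and shared processing: algorithms and complexity. *Discrete Applied Mathematics* 208 (2016).

[8] R. Kannan, S. Vempala, A. Vetta. On clusterings: good, bad and spectral. *Journal of the ACM* 51 (2004).

[9] G. S. Manku, S. Rajagopalan, B. G. Lindsay. Approximate medians and other quantiles in one pass and with limited memory. *SIGMOD* 1998.

[10] N. Megow, J. Verschae. Dual techniques for scheduling on a machine with varying speed. *SIAM Journal on Discrete Mathematics* 32 (2018).

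[11] J. I. Munro, M. S. Paterson. Selection and sorting with limited storage. *Theoretical Computer Science* 12 (1980).

[12] A. A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science* 106 (1992).
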